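\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\bbE}{\mathbb{E}\,}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\xhat}{\widehat{\mathbf{x}}}

\title{A Short Convergence Proof for the\\ Damped Block Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares problems that are too large to be held in memory are often solved one block of rows at a time. For the damped block Kaczmarz method, Chung, Chung, Slagel and Tenorio proved that the mean of the iterates converges linearly and that the mean squared error decays linearly to a horizon. Their proof treats the update as an explicit stochastic gradient step and relies on a four-part spectral lemma. In this paper we use the implicit form of the update, for which the mean square estimate reduces to completing one square. No auxiliary lemma is needed. The proof recovers the theorem with its original constants and gives a sharper rate: the mean squared error with damping parameter $\alpha$ contracts at least as fast as the rate that governs the mean with parameter $2\alpha$.
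\end{abstract}

\section{Introduction}\label{sec:intro}
In tomography and other imaging applications, the forward model may be too large to store, and the data may arrive while the reconstruction is already under way. Row-action methods suit these problems because each iteration reads only a small part of the model and the data. Noise makes the different parts disagree, so an analysis has to determine both how quickly the initial guess is forgotten and how much the iterates continue to fluctuate.

Let $\bfA\in\bbR^{m\times n}$ have full column rank, let $\bfb\in\bbR^m$ be fixed, and consider the least squares (LS) problem $\min_\bfx\norm{\bfA\bfx-\bfb}^2$. We adopt the sampling model of Chung, Chung, Slagel and Tenorio \cite{chung}. The matrices $\bfW_1,\bfW_2,\ldots$ are drawn independently and uniformly from a set $\{\bfW^{(1)},\ldots,\bfW^{(M)}\}\subset\bbR^{m\times\ell}$, and $\bbE\bfW_k\bfW_k^\top=\beta\bfI$ with $\beta>0$. Iteration $k$ has access to $\bfA_k=\bfW_k^\top\bfA$ and $\bfb_k=\bfW_k^\top\bfb$. Given $\bfx_0\in\bbR^n$ and a damping parameter $\alpha>0$, the \emph{damped block Kaczmarz} iterates are
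\begin{equation}\label{eq:method}
\bfx_k=\bfx_{k-1}-\bfB_k\bfA_k^\top(\bfA_k\bfx_{k-1}-\bfb_k),
\qquad
\bfB_k=\alpha(\bfI+\alpha\bfA_k^\top\bfA_k)^{-1}.
\end{equation}
This is the case of the \texttt{slimLS} method covered by the main theorem of \cite{chung}, Theorem~3.1 there.

We give a simpler proof of that theorem. The idea is to write the old error in terms of the new one and take the inner product with the \emph{new} error. The squared length of the step, whose estimation is the main work in \cite{chung}, then never appears.

Section~\ref{sec:previous} reviews earlier arguments and identifies what we borrow from them. Section~\ref{sec:conv} states the theorem, Section~\ref{sec:examples} works out two small examples, and Section~\ref{sec:con} concludes. The complete proof is in Appendix~\ref{sec:proofs}.

\section{Previous works on convergence horizons}\label{sec:previous}
Strohmer and Vershynin \cite{strohmer} proved linear convergence of the randomized Kaczmarz method for consistent systems. Horizons for inconsistent systems were obtained by Needell \cite{needell} for single rows and by Needell and Tropp \cite{tropp} for blocks. In these methods the update is an orthogonal projection, so the Pythagorean theorem separates the propagated error from the noise. With damping, the two are no longer orthogonal.

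The proof in \cite{chung} deals with this as one would for a stochastic gradient method. It expands the squared error, splits the squared step into an error part and a noise part, bounds each, and absorbs the error part into the linear term. A separate lemma supplies four spectral estimates, using the equality case of Jensen's inequality and a count of the singular blocks. The mean square bound can also be deduced from Needell, Srebro and Ward \cite[Theorem~2.1]{nsw}, applied with unit step size to the quadratics with gradients $\bfB_k\bfA_k^\top(\bfA_k\bfx-\bfb_k)$. This only relocates the work, since that theorem is proved by the same expansion together with a co-coercivity lemma.

Goldshlager, Hu and Lin \cite{goldshlager} study \eqref{eq:method} under the name ReBlocK. They write the error as a linear contraction plus a term of mean zero, identify the limit of the mean as a weighted LS solution, and bound the bias, the variance and the error of tail averages. Their analysis builds on that of Epperly, Goldshlager and Webber \cite{epperly}, who treat a ridge-regularized Kaczmarz method by splitting the error into a bias sequence and a variance sequence. That splitting puts a factor $2$ in front of the initial error \cite[Theorem~4]{epperly}, which the bound in \cite{chung} does not have.

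Finally, \eqref{eq:method} is a proximal point step for the sampled LS problem \cite{andersen}. Pairing the optimality condition of such a step with the new error is a standard device, and we take it from that literature; see Bertsekas \cite{bertsekas} and Asi and Duchi \cite[Lemma~3.3]{asi}. The argument closest to ours is that of P\u{a}tra\c{s}cu \cite[Theorem~4.2]{patrascu}, where the contraction comes from a growth condition on the averaged Moreau envelope. The error recursion \eqref{eq:error} below is a linear version of the one used by Richt\'arik, Sadiev and Demidovich \cite{richtarik} for strongly convex samples. These proximal analyses measure the distance to a minimizer of the original objective. Our observation is that if the error is centered at the limit of the mean, and the curvature is kept as a matrix, the same device gives the bound of \cite{chung} directly.

\section{Convergence properties of the damped iteration}\label{sec:conv}
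As in \cite{chung}, let $A_{\max}$ be the largest eigenvalue of $\bfA_k^\top\bfA_k$ over all $M$ realizations, and put
\[
\bfB=\bbE\bfB_k\bfA_k^\top\bfA_k=\bfI-\bbE\bfB_k/\alpha,
\qquad
c=\frac{\lambda_{\min}(\bfB)}{1+\alpha A_{\max}}.
\]
The theorem below shows that $\bfB$ is invertible, so we may define
\[
\xhat=\bfB^{-1}\bbE\bfB_k\bfA_k^\top\bfb_k,
\qquad
\sigma^2=\bbE\norm{\bfA_k^\top(\bfA_k\xhat-\bfb_k)}^2 .
\]
We regard the convergence rate as a function of the damping parameter and write
\[
\rho(s)=\norm{\bbE(\bfI+s\bfA_k^\top\bfA_k)^{-1}},\qquad s>0,
\]
so that $\rho(\alpha)=\norm{\bbE\bfB_k/\alpha}$.

\begin{theorem}\label{thm:main}
Suppose that $\bfA$ has full column rank, $\alpha>0$ and $\bfx_0\in\bbR^n$. Then $\bfB$ is positive definite, and the iterates \eqref{eq:method} satisfy the following for all $k\ge0$.
\begin{enumerate}
\item[(i)] We have $\rho(\alpha)<1$ and
\[
\norm{\bbE\bfx_k-\xhat}\le\rho(\alpha)^k\norm{\bfx_0-\xhat}.
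\]
\item[(ii)] We have $0<\rho(2\alpha)\le1-2c<1$ and
\begin{align}
\bbE\norm{\bfx_k-\xhat}^2
&\le\rho(2\alpha)^k\norm{\bfx_0-\xhat}^2+\frac{2\alpha^2\sigma^2}{1-\rho(2\alpha)}\label{eq:new}\\
&\le(1-2c)^k\norm{\bfx_0-\xhat}^2+\alpha^2c^{-1}\sigma^2.\label{eq:old}
\end{align}
\end{enumerate}
\end{theorem}

Part (i) and the bound \eqref{eq:old}, with $0<1-2c<1$, make up Theorem~3.1 of \cite{chung}. We have corrected one misprint. The arXiv statement defines $\sigma$ as the first moment $\bbE\|\bfA_k^\top(\bfA_k\xhat-\bfb_k)\|_2$, whereas its proof ends with the second moment used here. Section~\ref{sec:sigma} shows that the first-moment version is false.

The intermediate bound \eqref{eq:new}, which we have not seen elsewhere, is the one that the proof produces. It does not involve $A_{\max}$. The function $\rho$ is nonincreasing, so the rate in \eqref{eq:new} can only improve as $\alpha$ grows. This agrees with the experiments in \cite{chung}, whereas $1-2c$ tends to $1$ as $\alpha\to\infty$. Moreover,
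\[
1-\rho(2\alpha)\ge1-\rho(\alpha)=(1+\alpha A_{\max})\,c,
\]
so the horizon in \eqref{eq:old} is at least $\max\{1,(1+\alpha A_{\max})/2\}$ times the horizon in \eqref{eq:new}.

\section{Illustrative examples}\label{sec:examples}
In both examples $m=M$, $\ell=1$, and $\bfW^{(i)}$ is the $i$-th coordinate vector, so each iteration samples one row.

\subsection{Comparison of the rates}
Take $\bfA=\bfI$. Then $\xhat=\bfb$ and $\sigma=0$, and each step divides one random coordinate of the error by $1+\alpha$. The exact contraction factor of the mean squared error and its two bounds are
\[
\underbrace{1-\frac1M\,\frac{2\alpha+\alpha^2}{(1+\alpha)^2}}_{\text{exact}}
\;\le\;
\underbrace{1-\frac1M\,\frac{2\alpha}{1+2\alpha}}_{\rho(2\alpha)}
\;\le\;
\underbrace{1-\frac1M\,\frac{2\alpha}{(1+\alpha)^2}}_{1-2c}.
\]
All three agree to first order as $\alpha\to0$. As $\alpha\to\infty$, the first two tend to $1-1/M$ and the third tends to $1$.

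\subsection{The definition of $\sigma$}\label{sec:sigma}
Take $n=1$, $\bfA=[1,\ldots,1]^\top$, $\bfb=[1,-1,0,\ldots,0]^\top$, $\alpha=1$ and $\bfx_0=0$. Then $\bfB=1/2$, $c=1/4$ and $\xhat=0$. The first iterate is half the sampled entry of $\bfb$, so $\bbE\norm{\bfx_1-\xhat}^2=1/(2M)$. If $\sigma$ were the first moment, which is $2/M$, then \eqref{eq:old} would assert that $1/(2M)\le16/M^2$. This fails for every $M>32$.

\section{Conclusions}\label{sec:con}
When the damped block Kaczmarz update is used in implicit form, its mean square analysis comes down to completing one square. A scalar inequality then converts the resulting rate $\rho(2\alpha)$ into the constants of \cite{chung}. Like the original theorem, the result concerns \texttt{slimLS} with memory level zero. With positive memory, $\bfB_k$ depends on earlier samples, and the independence used in the proof is lost.

\appendix
\section{Proofs for Section \ref{sec:conv}}\label{sec:proofs}

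\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\bfH_k=\alpha\bfA_k^\top\bfA_k$ and $\bfP_k=(\bfI+\bfH_k)^{-1}=\bfB_k/\alpha$. The matrix $\bfI-\bfP_k=\bfP_k\bfH_k$ is symmetric positive semi-definite, has the same null space as $\bfA_k$, and has mean $\bfB$. Thus $\bfv^\top\bfB\bfv=0$ forces $\bfA_k\bfv=\bfzero$ for every realization, so that $\beta\norm{\bfA\bfv}^2=\bbE\norm{\bfA_k\bfv}^2=0$ and $\bfv=\bfzero$. Hence $\bfB$ is positive definite.

Put $\bfe_k=\bfx_k-\xhat$ and $\bfg_k=\alpha\bfA_k^\top(\bfA_k\xhat-\bfb_k)$. Then \eqref{eq:method} reads $\bfe_k=\bfe_{k-1}-\bfP_k(\bfH_k\bfe_{k-1}+\bfg_k)$. This and the definition of $\xhat$ give
\begin{equation}\label{eq:error}
\bfe_k=\bfP_k(\bfe_{k-1}-\bfg_k),
\qquad
\bbE\bfP_k\bfg_k=\bfB\xhat-\bbE\bfB_k\bfA_k^\top\bfb_k=\bfzero .
\end{equation}
Here $\bfH_k$, $\bfP_k$ and $\bfg_k$ are functions of $\bfW_k$, which is independent of $\bfe_{k-1}$.

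\medskip\noindent
(i) As in \cite{chung}, taking expectations gives $\bbE\bfe_k=(\bbE\bfP_1)^k\bfe_0$. The matrix $\bbE\bfP_1=\bfI-\bfB$ is positive definite, so its norm is $\rho(\alpha)=1-\lambda_{\min}(\bfB)<1$.

\medskip\noindent
(ii) Write \eqref{eq:error} as $(\bfI+\bfH_k)\bfe_k+\bfg_k=\bfe_{k-1}$ and take the inner product with $2\bfe_k$:
\begin{equation}\label{eq:key}
\norm{\bfe_k}^2+2\bfg_k^\top\bfe_k
=2\bfe_k^\top\bfe_{k-1}-\bfe_k^\top(\bfI+2\bfH_k)\bfe_k
\le\bfe_{k-1}^\top(\bfI+2\bfH_k)^{-1}\bfe_{k-1}.
\end{equation}
The inequality completes a square: its two sides differ by $\bfz^\top(\bfI+2\bfH_k)^{-1}\bfz$, where $\bfz=\bfe_{k-1}-(\bfI+2\bfH_k)\bfe_k$. By \eqref{eq:error}, independence and $\norm{\bfP_k}\le1$,
\[
\bbE\bfg_k^\top\bfe_k=-\bbE\bfg_k^\top\bfP_k\bfg_k\ge-\alpha^2\sigma^2 .
\]
Taking expectations in \eqref{eq:key} therefore yields
\begin{equation}\label{eq:step}
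\bbE\norm{\bfe_k}^2\le\rho(2\alpha)\,\bbE\norm{\bfe_{k-1}}^2+2\alpha^2\sigma^2 .
\end{equation}

It remains to compare the constants. Each eigenvalue $t$ of $\bfH_k$ lies in $[0,\alpha A_{\max}]$, so $1+2t\le(1+\alpha A_{\max})(1+t)$ and
\[
0<\frac1{1+2t}=1-\frac{2t}{1+2t}\le1-\frac{2}{1+\alpha A_{\max}}\cdot\frac{t}{1+t}.
\]
Applying this in an eigenbasis of $\bfH_k$ and averaging, we obtain, in the positive semi-definite order,
\[
\bfzero\prec\bbE(\bfI+2\bfH_k)^{-1}\preceq\bfI-\frac{2\bfB}{1+\alpha A_{\max}}\preceq(1-2c)\,\bfI .
\]
Thus $0<\rho(2\alpha)\le1-2c<1$. Iterating \eqref{eq:step} and summing the geometric series gives \eqref{eq:new}, and $\rho(2\alpha)\le1-2c$ gives \eqref{eq:old}.
\end{proof}

\end{document}
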